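\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CoVaR}{\operatorname{CoVaR}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Rt}{\widetilde{R}_T}

\title{Consistency of Transformer-based CoVaR:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Conditional Value-at-Risk (CoVaR) can be estimated by fitting a Transformer to returns and news under the quantile loss and evaluating it at estimated Value-at-Risk levels. The main theorem of \citet{CBKW} bounds the out-of-sample error of this estimator. We give a self-contained analysis of about one page, based on $e^x\le 1+x+x^2$ for $|x|\le1$ and the inequalities of Jensen and Markov. For a fixed norm-constrained Transformer class on bounded inputs, it proves the bound exactly as stated. For classes that grow with the sample size, the stated bound is false, because the original proof drops a square root. We give a counterexample, and our argument proves a strengthened form of the corrected bound for arbitrary bounded classes.
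\end{abstract}

\section{Introduction}

CoVaR measures the tail risk of a bank when other banks are in distress. \citet{CBKW}, henceforth CBKW, estimate it from returns and embedded news with a class $\F$ of Transformer networks. Their Theorem~1 states that the largest prediction error across banks satisfies
\begin{equation}\label{eq:stated}
\Err_T\lesssim_P \Rt+L_{\F}\,b_T,
\qquad
\Rt:=A_T^2+\delta_T+\sqrt{V(\delta_T)/T},
\end{equation}
whenever $\delta_T>0$, $\delta_T\to0$ and $T\delta_T^2\to\infty$. Here $T$ is the sample size, $A_T$ is the sup-norm approximation error, $V$ is the log covering number of $\F$, $L_{\F}$ is a Lipschitz constant, and $b_T$ is the rate of the Value-at-Risk (VaR) estimator. The proof passes through five lemmas. It uses a Talagrand-type concentration inequality, Rademacher contraction and Dudley's entropy integral.

This paper shows that none of these tools is needed. We measure losses relative to the true quantile function. The curvature of the quantile risk then gives one exponential moment inequality, and summing it over a cover bounds the mean squared error.

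The statement also needs a correction. Appendix~D of CBKW derives a tail bound $a_T^2/M^2$ with $a_T^2=\Rt$ and concludes that the error is $O_p(a_T^2)$. That tail bound gives only $O_p(a_T)$, so the argument supports
\begin{equation}\label{eq:root}
\Err_T\lesssim_P \Rt^{1/2}+L_{\F}\,b_T .
\end{equation}

In summary, we obtain three results. First, we prove a bound that is stronger than \eqref{eq:root} for any bounded class, fixed or growing. Second, we deduce \eqref{eq:stated} itself for every fixed norm-constrained Transformer class on bounded inputs, and for growing classes under an explicit condition. Third, we show that \eqref{eq:stated} cannot be proved for all growing classes: it fails for Transformers of increasing width, and the exponent $1/2$ in \eqref{eq:root} is the best possible.

\textbf{Outline.} Section~\ref{sec:lit} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:theorem} and~\ref{app:risk} contain the entire proof of the theorem. Appendix~\ref{app:example} gives the counterexample.

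\section{Literature Review}\label{sec:lit}

Three strands of work are relevant. The first concerns CoVaR, which is due to \citet{AB}. \citet{KW} estimate it by neural quantile regression, and CBKW add text inputs through a Transformer. We are not aware of another proof or an earlier correction of their theorem.

The second concerns risk bounds for quantile regression. The integral representation of the loss that we use is a form of the identity of \citet{Knight}. Comparisons between excess quantile risk and distance to the true quantile, and the resulting variance bounds, are developed by \citet{SC}. CBKW follow \citet{Padilla} and rely on the local Rademacher theory of \citet{BBM}. Fast rates for quantile networks are also obtained by \citet{Shen}, through a uniform deviation inequality over empirical covers, and by \citet{KM}, through a Bernstein-type inequality for dependent data. These papers treat settings that we do not.

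The third supplies our method. Fast rates for discretized network classes go back to \citet{Barron}. Subtracting a multiple of the empirical risk to create a negative drift is standard \citep[Chapter~11]{GKKW}. Deriving rates directly from an exponential moment of the excess loss is the approach of \citet{Zhang} and \citet{vE}. The closest antecedent is \citet{BGS}: our inequality \eqref{eq:moment} is a version of their moment condition $(C_5)$, which they verify with Bernstein's lemma and use as the first step of a chaining argument.

We claim no novelty for this device or for the form of the resulting risk bound. Our point is that, for the quantile loss, the moment condition can be checked in one line and then replaces all of the empirical process theory. The other elementary route, Hoeffding's inequality with a union bound, reaches \eqref{eq:root} but not \eqref{eq:stated}, since it yields no rate faster than $T^{-1/4}$.

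\section{Methodology}\label{sec:method}

\subsection{Systemic Risk Modeling}

Fix $\tau\in(0,1)$ and the number of banks $J$. At date $t$, bank $j$ has return $R_{j,t}$ and news embedding $E_{j,t}\in\mathbb{R}^{d_e\times n}$. The vector $R_{-j,t}$ collects the other returns. Write $X_{j,t}=(R_{-j,t},E_{j,t})$, and let $f_j^*(X_{j,t})$ be the conditional $\tau$-quantile of $R_{j,t}$ given $X_{j,t}$.

\medskip\noindent\textbf{Step 1: Estimation of VaR}\\
Let $\VaR^\tau_{j,t}$ be the $\tau$-quantile of $R_{j,t}$ given lagged state variables $M_{t-1}$. Any estimator $\widehat{\VaR}^\tau_{j,t}$ is allowed, for example linear quantile regression.

\medskip\noindent\textbf{Step 2: Estimation of CoVaR}\\
With $\rho_\tau(u)=u(\tau-\mathbf{1}\{u<0\})$, take a measurable minimizer
\[
\widehat f_j\in\argmin_{f\in\F}\sum_{t=1}^T\rho_\tau\bigl(R_{j,t}-f(X_{j,t})\bigr).
\]
At an out-of-sample date $t'$, the target and its estimate are
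\[
\CoVaR^\tau_{j,t'}=f_j^*\bigl(\VaR^\tau_{-j,t'},E_{j,t'}\bigr),
\qquad
\widehat{\CoVaR}^\tau_{j,t'}=\widehat f_j\bigl(\widehat{\VaR}^\tau_{-j,t'},E_{j,t'}\bigr).
\]
All functions are defined on a domain $\mathcal{X}$ containing the regressors and these evaluation points.

\subsection{Transformer-based Estimator}\label{sec:class}

The networks $f_\theta$ of CBKW append the returns to each of the $n$ news columns. They then apply softmax attention and ReLU feed-forward sublayers, a linear readout, and a ReLU multilayer perceptron (MLP). A \emph{norm-constrained Transformer class} consists of the networks of one architecture whose weights and biases obey given positive norm bounds. A positive bound on $\|f\|_\infty$ or on the number of nonzero parameters may be added.

The theorem uses two properties of such a class. The map $(\theta,x)\mapsto f_\theta(x)$ is Lipschitz on bounded sets, being a composition of polynomial, ReLU and softmax maps. Also, the class contains all constants in some interval $[-c,c]$ with $c>0$, obtained by setting every parameter except the output bias to zero.

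\section{Theoretical Results}\label{sec:theory}

\textbf{Notation.} Sup-norms are taken over $\mathcal{X}$. The number $V(\delta)$ is the logarithm of the least number of sup-norm balls of radius $\delta$ that cover $\F$. The relations $\lesssim$ and $\lesssim_P$ mean $O(\cdot)$ and $O_p(\cdot)$ as $T\to\infty$, and $\asymp$ means $\lesssim$ in both directions. We set
\[
\Err_T:=\max_{j\le J}\bigl|\widehat{\CoVaR}^\tau_{j,t'}-\CoVaR^\tau_{j,t'}\bigr|,
\qquad
A_T:=\max_{j\le J}\inf_{f\in\F}\|f-f_j^*\|_\infty .
\]
The class $\F$ and its constant $L_{\F}$ may depend on $T$. The law of the data and the other constants do not. Each assumption is imposed for every bank $j$.

\begin{assumption}[Conditional Distribution]\label{as:cdf}
There are $\kappa,\underline p,\bar p>0$ such that, almost surely, the conditional distribution function $F$ of $R_{j,t}-f_j^*(X_{j,t})$ given $X_{j,t}$ has a density bounded by $\bar p$ and satisfies $|F(v)-F(0)|\ge\underline p\,|v|$ for $|v|\le\kappa$.
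\end{assumption}

This is Assumption~1 of CBKW, in the two-sided form (their Assumption~F.1) used in their proof.

\begin{assumption}[Lipschitz]\label{as:lip}
Every $f\in\F$ satisfies $|f(r,e)-f(r',e)|\le L_{\F}\|r-r'\|_1$ on $\mathcal{X}$.
\end{assumption}

CBKW also require $f_j^*$ to be Lipschitz. We do not need this.

\begin{assumption}[Consistency of VaR]\label{as:var}
$\|\widehat{\VaR}^\tau_{-j,t'}-\VaR^\tau_{-j,t'}\|_1=O_p(b_T)$ for a deterministic $b_T\to0$.
\end{assumption}

\begin{assumption}[Sampling and Boundedness]\label{as:sample}
There are constants $B$ and $K$ such that:
\begin{enumerate}
\item[(i)] the pairs $(X_{j,t},R_{j,t})$, $t\le T$, are i.i.d., and $X_j':=(\VaR^\tau_{-j,t'},E_{j,t'})$ is independent of this sample;
\item[(ii)] $\|f-f_j^*\|_\infty\le B$ for all $f\in\F$;
\item[(iii)] $\E\,(f-f_j^*)^2(X_j')\le K\,\E\,(f-f_j^*)^2(X_{j,1})$ for all $f\in\F$.
\end{enumerate}
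\end{assumption}

Assumption~\ref{as:sample} spells out what CBKW import through their Lemma~D.1. Part (i) is their i.i.d.\ setting with out-of-sample evaluation. Part (ii) follows from the bounds on $\|f\|_\infty$ and on the approximation error in their Lemmas~F.1 and~F.2. Part (iii) is their Assumption~D.1. Their Lemma~D.1 also takes the risk bound of their Lemma~F.4 as given. We assume no risk bound, and prove one in Appendix~\ref{app:risk}.

\begin{theorem}[Out-of-Sample CoVaR Error]\label{thm:main}
Let Assumptions~\ref{as:cdf}--\ref{as:sample} hold, and let $\delta_T>0$ satisfy $\delta_T\to0$ and $T\delta_T^2\to\infty$.
\begin{enumerate}
\item[(a)] For every sequence $\varepsilon_T>0$,
\begin{equation}\label{eq:main}
\Err_T\lesssim_P A_T+\sqrt{\varepsilon_T+V(\varepsilon_T)/T}+L_{\F}\,b_T .
\end{equation}
Moreover, \eqref{eq:root} holds.
\item[(b)] If $\mathcal{X}$ is bounded and $\F$ is a norm-constrained Transformer class that does not depend on $T$, then
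\[
\Err_T\lesssim_P \Rt+L_{\F}\,b_T ,
\]
which is \eqref{eq:stated}. The same holds for any sequence of classes satisfying
\begin{equation}\label{eq:cond}
A_T+\sqrt{V(1/T)/T}\lesssim\Rt .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

Bounded parameters and bounded inputs are also the conditions under which CBKW control $V$ in their Appendix~G. For a fixed class, the informative case is $A_T=0$, and \eqref{eq:main} then gives the rate $\sqrt{\log T/T}+L_{\F}b_T$. The next result shows that some restriction in part (b) is unavoidable.

\begin{proposition}[Failure for Growing Width]\label{prop:example}
There are a data distribution and norm-constrained Transformer classes, in which only the MLP width grows, that satisfy Assumptions~\ref{as:cdf}--\ref{as:sample} and all hypotheses of Theorem~1 of CBKW with $\delta_T=T^{-1/3}$, and for which
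\[
\Rt+L_{\F}b_T\asymp\Rt\asymp T^{-1/3},
\qquad
\mathrm{P}\bigl(\Err_T>T^{-1/6}/512\bigr)\ge\tfrac12\quad\text{for all }T\ge2 .
\]
Hence \eqref{eq:stated} fails, and the exponent $1/2$ in \eqref{eq:root} cannot be increased.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

CBKW apply their theorem to $\beta$-H\"older targets with $s$ relevant coordinates, using an MLP of width $d_m$. We take approximation and entropy bounds of the form used in their Appendix~E as hypotheses. There, the factor $C_T$ below is polylogarithmic in $T$ and in the input dimensions.

\begin{corollary}[Convergence Rate]\label{cor:rate}
Let Assumptions~\ref{as:cdf}--\ref{as:sample} hold. Suppose that $d_m\asymp T^{s/(2\beta+s)}$, $A_T\lesssim d_m^{-\beta/s}$, and $V(\delta)\le C_T(d_m+\delta^{-2})$ for $1/T\le\delta\le1$, where $C_T\ge1$. Then
\[
\Err_T\lesssim_P C_T^{1/2}\bigl(T^{-\beta/(2\beta+s)}+T^{-1/6}\bigr)+L_{\F}\,b_T .
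\]
\end{corollary}
\begin{proof}
Take $\varepsilon_T=T^{-1/3}$ in \eqref{eq:main}.
\end{proof}

Corollary~1 of CBKW states the exponents $2\beta/(4\beta+s)$ and $1/4$. These rest on \eqref{eq:stated} for growing classes, and we do not recover them. Restoring the square root halves both, and Corollary~\ref{cor:rate} improves on both halved exponents.

\section{Conclusion}\label{sec:conclusion}

One exponential moment inequality is enough to bound the error of the Transformer-based CoVaR estimator. It gives the bound stated by CBKW for fixed norm-constrained classes, and a valid replacement for growing classes, where that bound can fail. Their qualitative conclusion stands: the estimator is consistent whenever $\Rt+L_{\F}b_T\to0$.

\begin{thebibliography}{99}

\bibitem[Adrian and Brunnermeier(2016)]{AB}
Adrian, T. and M.~K. Brunnermeier (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.

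\bibitem[Bal\'azs et~al.(2016)]{BGS}
Bal\'azs, G., A.~Gy\"orgy, and C.~Szepesv\'ari (2016). Chaining bounds for empirical risk minimization. arXiv:1609.01872.

\bibitem[Barron(1991)]{Barron}
Barron, A.~R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer.

\bibitem[Bartlett et~al.(2005)]{BBM}
Bartlett, P.~L., O.~Bousquet, and S.~Mendelson (2005). Local Rademacher complexities. \emph{Annals of Statistics} 33, 1497--1537.

\bibitem[Chen et~al.(2026)]{CBKW}
Chen, J., T.~Boot, L.~Kong, and W.~Wang (2026). Transformer-based CoVaR: Systemic risk in textual information. arXiv:2602.12490, version of February 2026.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
Gy\"orfi, L., M.~Kohler, A.~Krzy\.zak, and H.~Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

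\bibitem[Keilbar and Wang(2022)]{KW}
Keilbar, G. and W.~Wang (2022). Modelling systemic risk using neural network quantile regression. \emph{Empirical Economics} 62, 93--118.

\bibitem[Kengne and Mossa Ockegna(2026)]{KM}
Kengne, W. and E.~Mossa Ockegna (2026). Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309.

\bibitem[Knight(1998)]{Knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

\bibitem[Padilla et~al.(2022)]{Padilla}
Padilla, O.~H.~M., W.~Tansey, and Y.~Chen (2022). Quantile regression with ReLU networks: Estimators and minimax rates. \emph{Journal of Machine Learning Research} 23. arXiv:2010.08236.

\bibitem[Shen et~al.(2025)]{Shen}
Shen, G., R.~Dai, G.~Wu, S.~Luo, C.~Shi, and H.~Zhu (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.

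\bibitem[Steinwart and Christmann(2011)]{SC}
Steinwart, I. and A.~Christmann (2011). Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli} 17, 211--225.

\bibitem[van Erven et~al.(2015)]{vE}
van Erven, T., P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson (2015). Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research} 16, 1793--1861.

\bibitem[Yarotsky(2017)]{Yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.

\bibitem[Zhang(2006)]{Zhang}
Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory} 52, 1307--1321.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

\begin{proof}
(a) Let $\xi_j:=|\widehat f_j-f_j^*|(X_j')$. By the triangle inequality and Assumptions~\ref{as:lip} and~\ref{as:var},
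\[
\bigl|\widehat{\CoVaR}^\tau_{j,t'}-\CoVaR^\tau_{j,t'}\bigr|
\le\xi_j+L_{\F}\bigl\|\widehat{\VaR}^\tau_{-j,t'}-\VaR^\tau_{-j,t'}\bigr\|_1
=\xi_j+O_p(L_{\F}b_T).
\]
Condition on the training sample, apply Assumption~\ref{as:sample}(i) and (iii), and then use Lemma~\ref{lem:risk} below. This gives
\[
\E\,\xi_j^2\lesssim A_T^2+\varepsilon_T+V(\varepsilon_T)/T .
\]
Since $J$ is fixed, Markov's inequality yields \eqref{eq:main}. For \eqref{eq:root}, take $\varepsilon_T=\delta_T$. As $\xi_j\le B$ and $\min\{1,x\}\le\sqrt{x}$, we get $\E\,\xi_j^2\lesssim\Rt$, and Markov's inequality applies again.

(b) Under \eqref{eq:cond}, take $\varepsilon_T=1/T$ in \eqref{eq:main} and use $T^{-1/2}\lesssim\delta_T\le\Rt$. It remains to check \eqref{eq:cond} for a fixed class. The number $A_T$ is then a constant, possibly zero, so $A_T\lesssim A_T^2\le\Rt$. By Section~\ref{sec:class}, a grid on the parameter set gives $V(1/T)\lesssim\log T$, while covering the constants in $[-c,c]$ requires $V(\delta)\ge\log(c/\delta)$. Thus either $\delta_T\ge T^{-1/4}$ or $V(\delta_T)\ge\log c+\frac14\log T$. In both cases $\sqrt{\log T/T}\lesssim\Rt$.
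\end{proof}

\section{Error Bound for the Quantile Regression Estimator}\label{app:risk}

\textbf{General Setup.} Fix a bank, drop its index, and let $(X,Y)$ have the law of $(X_{j,t},R_{j,t})$. For $f\in\F$, define
\[
Q(f):=\E\,(f-f^*)^2(X),
\qquad
\ell_f:=\rho_\tau\bigl(Y-f(X)\bigr)-\rho_\tau\bigl(Y-f^*(X)\bigr).
\]
Let $\bar\ell_f$ be the average of $\ell_f$ over the training sample, so that $\widehat f$ minimizes $\bar\ell_f$. Enlarge $B$ if necessary so that $B\ge\kappa$, and put $\lambda:=\underline p\kappa/(4B)$. Assumption~\ref{as:cdf} forces $\underline p\kappa\le1$, so $\lambda B\le1/4$.

\begin{lemma}\label{lem:risk}
Under Assumptions~\ref{as:cdf} and~\ref{as:sample}(i)--(ii), for every $\delta>0$,
\[
\lambda\,\E\,Q(\widehat f)\le\frac{\bar p}{2}\inf_{f\in\F}Q(f)+3\delta+\frac{V(\delta)}{\lambda T}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: (Curvature).} Integrating the derivative of $\rho_\tau$ gives
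\[
\ell_f=\int_0^{(f-f^*)(X)}\bigl(\mathbf{1}\{Y-f^*(X)\le v\}-\tau\bigr)\,\mathrm{d}v .
\]
Hence $|\ell_f|\le|f-f^*|(X)$ and $|\ell_f-\ell_g|\le\|f-g\|_\infty$. Given $X$, the integrand has mean $F(v)-\tau=F(v)-F(0)$. By Assumption~\ref{as:cdf} and the monotonicity of $F$,
\[
4\lambda\le\underline p\,\min\Bigl\{1,\frac{\kappa}{|v|}\Bigr\}\le\frac{F(v)-F(0)}{v}\le\bar p
\qquad\text{for }0<|v|\le B .
\]
Fubini's theorem therefore gives
\begin{equation}\label{eq:curv}
2\lambda\,Q(f)\le\E\,\ell_f\le\tfrac12\bar p\,Q(f).
\end{equation}

\textbf{Step 2: (Exponential Moment).} Since $|\lambda\ell_f|\le1$, the inequality $e^x\le1+x+x^2$ and \eqref{eq:curv} give
\[
\E\,e^{-\lambda\ell_f}\le1-2\lambda^2Q(f)+\lambda^2Q(f)\le e^{-\lambda^2Q(f)} .
\]
By independence, $S(f):=\lambda Q(f)-\bar\ell_f$ satisfies
\begin{equation}\label{eq:moment}
\E\,e^{\lambda TS(f)}\le1\qquad\text{for each }f\in\F .
\end{equation}

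\textbf{Step 3: (Summing over a Cover).} We may assume $V(\delta)<\infty$. Choose one $f_k\in\F$ in each of the $e^{V(\delta)}$ balls of a minimal cover. Then $\widehat f$ is within $2\delta$ of some $f_k$. The map $S$ is Lipschitz on $\F$ in the sup-norm, with constant $2\lambda B+1\le3/2$. By Jensen's inequality and \eqref{eq:moment},
\begin{equation}\label{eq:sum}
e^{\lambda T\,\E S(\widehat f)}\le\E\,e^{\lambda TS(\widehat f)}
\le e^{3\lambda T\delta}\sum_k\E\,e^{\lambda TS(f_k)}\le e^{3\lambda T\delta+V(\delta)} .
\end{equation}
Finally, $\lambda Q(\widehat f)=S(\widehat f)+\bar\ell_{\widehat f}\le S(\widehat f)+\bar\ell_f$ for every $f\in\F$. Take expectations and apply \eqref{eq:sum} and \eqref{eq:curv}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The following remark is used only to verify a hypothesis of CBKW in the counterexample.

\begin{remark}\label{rem:tail}
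Reversing the sign in Step~2 gives $\E\,e^{\lambda\ell_f}\le e^{\lambda(\bar p/2+\lambda)Q(f)}$. By this, \eqref{eq:sum} and Markov's inequality, each of
\[
S(\widehat f)\le3\delta+\frac{V(\delta)+u}{\lambda T},
\qquad
\bar\ell_f\le\Bigl(\frac{\bar p}{2}+\lambda\Bigr)Q(f)+\frac{u}{\lambda T}
\]
fails with probability at most $e^{-u}$. Take $u=\gamma+\log2$ with $\gamma>0$, and take $f$ with $Q(f)\le\inf_{\F}Q+1/T$. With probability at least $1-e^{-\gamma}$, we obtain $Q(\widehat f)\lesssim A_T^2+\delta+(V(\delta)+1+\gamma)/T$, where the constant depends only on $\lambda$ and $\bar p$.
\end{remark}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

The lower bound counts the affine pieces of a ReLU network, a standard technique; see, for example, \citet{Yarotsky}.

\begin{proof}
\textbf{Step 1: (Data).} Let $J=2$, $\tau=1/2$ and $n=d_e=1$. Let $E_t$, $M_{j,t-1}$ and $U_{j,t}$ be uniform on $[0,1]$, $[-\frac12,\frac12]$ and $[-2,2]$ respectively, with all these variables independent across $j$ and $t$ and of each other. Set
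\[
E_{j,t}=E_t,\qquad R_{j,t}=E_t^2+M_{j,t-1}+U_{j,t},\qquad\mathcal{X}=[-3,4]\times[0,1].
\]
The noise $M_{j,t-1}+U_{j,t}$ is symmetric and independent of $X_{j,t}$. Its density is at most $1/4$ and equals $1/4$ on $[-\frac32,\frac32]$. So $f_j^*(r,e)=e^2$, which is Lipschitz, and Assumption~\ref{as:cdf} holds.

Since $\mathrm{P}(E_t^2+U_{j,t}\le\frac13)=\E(\frac73-E_t^2)/4=\frac12$, we have $\VaR^\tau_{j,t}=\frac13+M_{j,t-1}$. Given $E_t$, this variable has density $1$ on $[-\frac16,\frac56]$, and $R_{j,t}$ has density $1/4$ on that interval. Thus Assumption~\ref{as:sample}(iii) holds with $K=4$, and Assumption~\ref{as:sample}(i) holds with $t'=T+1$. We take the VaR to be known, so that Assumption~\ref{as:var} holds with $b_T=T^{-1/2}$.

\textbf{Step 2: (Class).} Use one Transformer layer with one head and one hidden feed-forward unit, followed by an MLP with one hidden layer of width $m=\lceil T^{1/12}\rceil\ge2$. Let $\F$ consist of these networks with all parameters in $[-1,1]$ and $\|f\|_\infty\le1$. The class is compact, so a minimizer exists, and Assumption~\ref{as:sample}(ii) holds with $B=2$.

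With a single token the attention sublayer is linear. Writing $x_+=\max\{x,0\}$, every $f\in\F$ therefore has the form
\begin{equation}\label{eq:net}
f(r,e)=a_0+\sum_{i=1}^m a_i\,(c_ih+c_i')_+,
\qquad h=(\alpha_0+\alpha_1r+\alpha_2e)_+ .
\end{equation}
There are $O(m)$ parameters, and each summand is $O(1)$-Lipschitz in the input and in the parameters, the latter in the maximum norm. Hence $L_{\F}\lesssim m$ and $V(\delta)\lesssim m\log(m/\delta)$ for $\delta\le1$.

Choosing the attention map to be the identity and passing $h=e$ to the MLP shows that $\F$ contains
\[
\frac{e}{m}+\frac2m\sum_{i=1}^{m-1}\Bigl(e-\frac im\Bigr)_+ .
\]
This is the linear interpolant of $e^2$ at the points $i/m$, so $A_T\le1/(4m^2)$. With $\delta_T=T^{-1/3}$,
\[
A_T^2\le T^{-1/3},\qquad
\sqrt{V(\delta_T)/T}\lesssim T^{-11/24}\sqrt{\log T},\qquad
L_{\F}b_T\lesssim T^{-5/12}.
\]
It follows that $\Rt+L_{\F}b_T\asymp\Rt\asymp T^{-1/3}$.

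\textbf{Step 3: (Lower Bound).} Fix $f\in\F$ and $r$. Split $[0,1]$ into two intervals, one possibly empty, such that $h$ vanishes on the first and is affine in $e$ on the second. By \eqref{eq:net}, $f(r,\cdot)$ has at most $m+2\le2m$ affine pieces. On each piece, $e^2-f(r,e)=(e-e_0)^2-y$ for some $e_0$ and $y$. The set where such a function has modulus at most $\eta$ has measure at most $2\sqrt{2\eta}$. Taking $\eta=1/(128m^2)$ gives
\[
\mathrm{P}\bigl(|f(r,E_{t'})-E_{t'}^2|\le\eta\bigr)\le4m\sqrt{2\eta}=\tfrac12 .
\]
The variable $E_{t'}$ is independent of $(\widehat f_j,\VaR^\tau_{-j,t'})$, so conditioning on this pair yields $\mathrm{P}(\Err_T>\eta)\ge\frac12$. Since $m\le2T^{1/12}$, we have $\eta\ge T^{-1/6}/512$.

\textbf{Step 4: (The Remaining Hypothesis).} CBKW also assume the conclusion of their Lemma~F.4. It states that, with probability at least $1-\exp(-\gamma)$, $Q(\widehat f_j)$ is at most a constant multiple of $A_T^2+\gamma/T$ plus further nonnegative terms. Step~3 shows that $A_T\ge\eta$, so $(1+V(1/T))/T\lesssim A_T^2$. Remark~\ref{rem:tail} with $\delta=1/T$ then gives $Q(\widehat f_j)\lesssim A_T^2+\gamma/T$ with the required probability.
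\end{proof}

\end{document}
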